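# The Price of Second-Moment Memory in Adam and AdaGrad

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adam, RMSProp and AdaGrad are often explained as variants of sign descent. Yet sign descent finds an $\epsilon$-stationary point in $O(\Delta L\epsilon^{-2})$ iterations under $\ell_\infty$-smoothness $L$, while the standard guarantees for adaptive methods use an *adaptive smoothness* $\Lambda$ that can be larger by a factor of the dimension. This raises a basic question: *is the gap an artifact of the analysis, or do these methods need the stronger assumption?* We prove that they need it. Under the best deterministic rule for choosing step sizes and damping, RMSProp has worst-case complexity $\Theta(\min\{\Lambda,L/(1-\beta_2)\}\Delta\epsilon^{-2})$ in high dimension. Under $\ell_\infty$-smoothness alone, the dimension-free complexity of AdaGrad is $\exp(\Theta(\Delta L\epsilon^{-2}))$, and with a constant step size it has no dimension-free rate at all. Our main lower bound allows any fixed momentum parameter. It also transfers to Shampoo, separating it from spectral descent in operator-norm geometry.

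## 1 Introduction

Much of neural network training divides gradients by the root of an accumulated second moment. AdaGrad (Duchi et al., 2011), RMSProp (Tieleman and Hinton, 2012) and Adam (Kingma and Ba, 2015) do so coordinate by coordinate, and Shampoo (Gupta et al., 2018) does so with matrices. When accumulation is switched off, Adam becomes sign descent and Shampoo becomes spectral descent, the update behind Muon (Bernstein and Newhouse, 2024). These limits are steepest descent methods for the $\ell_\infty$ and operator norms. It is therefore natural to attribute the success of adaptive methods to the same geometries.

Existing theory supports this view only in part. Sign descent needs just the standard smoothness constant $L$ of the $\ell_\infty$ norm (Balles et al., 2020). The geometric analyses of Adam and AdaGrad instead use a sum $\Lambda$ of coordinate-wise curvature bounds, which lies between $L$ and $dL$ in dimension $d$ (Jiang et al., 2025; Xie et al., 2025a). Xie et al. (2025a) ascribe this gap to a technical difficulty in analyzing Adam.

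Xie et al. (2025b, Question 1) ask whether adaptive methods and their steepest descent counterparts exploit geometry in the same way. They prove nonconvex upper bounds in terms of $\Lambda$, and note that a comparison of upper bounds suggests a negative answer. Settling the question requires a lower bound on functions for which $L$ is much smaller than $\Lambda$.

We obtain such a bound by building on an idea of Zhang and Lin (2026). To analyze row normalization in Muon, they prescribe a gradient that normalization distorts, record the steps taken by an arbitrary step-size rule, and then fit a smooth objective that barely decreases along those steps. Their gradient is constant. This cannot work here, because undamped Adam turns a constant gradient into the exact steepest direction. We instead add to a constant gradient a collection of small bursts, one at every time scale, placed on coordinates that the second moment has seen little of.

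**Contributions.** We determine when second-moment memory forces the stronger smoothness assumption.

1. We prove a lower bound for Adam, RMSProp and AdaGrad that holds for every deterministic adaptive choice of step sizes and damping. With matching upper bounds, it shows that RMSProp is governed by $\min\{\Lambda,L/(1-\beta_2)\}$.
2. We show that the best dimension-free rate of AdaGrad under $\ell_\infty$-smoothness is $\Theta(\sqrt{\Delta L/\log T})$, against $O(\sqrt{\Delta L/T})$ for sign descent. With a constant step size, the gradient norm can remain of order $\sqrt{\Delta L}$ for all $T$ iterations.
3. We extend these lower bounds to Shampoo and match the dimension-free one for one-sided Shampoo.

**Related works.** The closest lower bounds are those of Jiang et al. (2025). They prove rates of $\Omega(\sqrt{\Delta\Lambda\log T/T})$ for AdaGrad and $\Omega(\sqrt{\Delta\Lambda/T})$ for all deterministic first-order methods. The first uses separable functions, for which $L=\Lambda$, and the second applies to sign descent as well. Neither separates the two algorithms.

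Tao et al. (2026) separate SignSGD from SGD. Vaswani et al. (2026) analyze deterministic RMSProp and Adam under non-uniform smoothness and separate them from AdaGrad on the one-dimensional logistic loss. To our knowledge, no earlier lower bound shows that $\Lambda$ cannot be replaced by $L$. Appendix A credits the tools used in our construction.

## 2 Preliminaries and Technical Background

### 2.1 Adaptive methods and step-size rules

We minimize a differentiable, possibly nonconvex $F:\mathbb R^d\to\mathbb R$ with exact gradients.

**Algorithm 1.** Fix $x_0\in\mathbb R^d$, $\beta_1\in[0,1)$ and $\beta_2\in[0,1]$, and set $m_0=v_0=0$. For $t=0,\dots,T-1$, let $g_t=\nabla F(x_t)$ and
$$
m_{t+1}=\beta_1m_t+(1-\beta_1)g_t,\qquad v_{t+1}=\beta_2v_t+g_t^2,\qquad x_{t+1}=x_t-\frac{\eta_t\,m_{t+1}}{\sqrt{v_{t+1}+\alpha_t^2}}.
$$
Operations are entrywise, and a quotient with zero denominator is set to zero.

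A *rule* is a deterministic map from the history $\{(x_s,F(x_s),g_s)\}_{s\le t}$ to a step size $\eta_t\ge0$ and a damping $\alpha_t\ge0$. It may depend on $T$ and on all problem parameters. Bias correction, grafting and the usual factor $1-\beta_2$ in $v_t$ can be absorbed into the rule. Algorithm 1 thus covers Adam, RMSProp ($\beta_1=0$), AdaGrad ($\beta_1=0$, $\beta_2=1$) and sign descent ($\beta_1=\beta_2=\alpha_t=0$).

We measure memory by
$$
H_t=\sum_{s=0}^{t-1}\beta_2^s,\qquad S_T=\sum_{t=1}^T\frac1{H_t}.
$$
Since $\max\{1-\beta_2,1/t\}\le 1/H_t\le 1-\beta_2+1/t$, we have
$$
S_T=\Theta\big((1-\beta_2)T+\log(eT)\big).\tag{2.1}
$$

### 2.2 Assumptions and basic properties

Throughout, $\Delta>0$ bounds the initial gap $F(x_0)-\inf F$.

**Assumption 2.1 (standard smoothness).** For all $x,x'$, we have $\|\nabla F(x)-\nabla F(x')\|_1\le L\|x-x'\|_\infty$, where $L>0$.

**Assumption 2.2 (adaptive smoothness).** There are $\Lambda_i\ge0$ with $\sum_i\Lambda_i\le\Lambda$ such that, for all $x,z$,
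$$
|F(x+z)-F(x)-\langle\nabla F(x),z\rangle|\le\tfrac12\textstyle\sum_i\Lambda_iz_i^2.
$$

Assumption 2.1 gives
$$
|F(x+z)-F(x)-\langle\nabla F(x),z\rangle|\le\tfrac L2\|z\|_\infty^2.\tag{2.2}
$$
It therefore implies Assumption 2.2 with $\Lambda=dL$, as well as $\|\nabla F(x_0)\|_1\le\sqrt{2\Delta L}$. Summing (2.2) shows that sign descent with step size $\sqrt{2\Delta/(LT)}$ achieves
$$
\min_{t<T}\|\nabla F(x_t)\|_1\le\sqrt{2\Delta L/T}.\tag{2.3}
$$

The *complexity* of Algorithm 1 on a function class is the least $T$ for which some rule guarantees $\min_{t\le T}\|\nabla F(x_t)\|_1\le\epsilon$ on the whole class. The letter $c$ denotes a positive universal constant.

## 3 Main Results

We state the results and then outline the arguments. Complete proofs are in Appendix B.

### 3.1 Coordinate-wise methods

We begin with the lower bound.

**Theorem 3.1.** Let $T\ge1$, $\Delta,L>0$, and $\Lambda=\kappa L$ with $2\le\kappa\le d$. For any $\beta_1\in[0,1)$, $\beta_2\in[0,1]$ and any rule, there is $F:\mathbb R^d\to\mathbb R$ satisfying Assumptions 2.1 and 2.2, with initial gap at most $\Delta$, on which Algorithm 1 has
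$$
\min_{0\le t\le T}\|\nabla F(x_t)\|_1^2\ \ge\ \frac{c\,\Delta L}{\dfrac T\kappa+\Big(\dfrac1{1-\beta_1}+\dfrac{\kappa^2}d\Big)S_T}.
$$

For fixed $\beta_1$ and $d\ge\kappa^2$, the right side is of order $\min\{\Delta\Lambda/T,\ \Delta L/S_T\}$. The next theorem gives an upper bound for each of these two terms.

**Theorem 3.2.** Suppose that Assumption 2.1 holds, $\beta_1=0$, $\beta_2\in[0,1]$ and $\alpha_t\equiv\alpha\ge0$.

(i) The schedule $\eta_t=\sqrt{2\Delta/(LS_TH_{t+1})}$ gives
$$
\min_{t<T}\|\nabla F(x_t)\|_1\le\sqrt{8\Delta L/S_T}+d\alpha.
$$

(ii) Suppose also that Assumption 2.2 holds with $\Lambda\ge L$ and that $\alpha>0$. With $\Gamma=\log(1+3T^{3/2}\sqrt{\Delta L}/\alpha)$, the step size $\eta_t\equiv\sqrt{\Delta H_T/(\Lambda T)}$ gives
$$
\min_{t<T}\|\nabla F(x_t)\|_1\le(3+2\Gamma H_T/T)\sqrt{\Delta\Lambda/T}+d\alpha.
$$

Part (ii) is a version of the known bounds of Xie et al. (2025a,b), included for completeness. The factor $1/(1-\beta_2)$ implicit in part (i) is the loss that Xie et al. (2025a) identify in a direct $\ell_\infty$ analysis. Theorem 3.1 shows that no analysis can remove it.

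**Corollary 3.3.** Let $\beta_1=0$. The following statements hold with universal implied constants.

(a) Fix $\beta_2<1$, $\Lambda\ge2L$ and $d\ge(\Lambda/L)^2$. Under Assumptions 2.1 and 2.2, for all sufficiently small $\epsilon$, the complexity of RMSProp is
$$
\Theta\Big(\min\Big\{\Lambda,\frac L{1-\beta_2}\Big\}\frac{\Delta}{\epsilon^2}\Big).
$$

(b) Under Assumption 2.1, for $\epsilon\le c\sqrt{\Delta L}$, the supremum over $d$ of the complexity of AdaGrad is $\exp(\Theta(\Delta L\epsilon^{-2}))$.

(c) Fix $d\ge2$. Under Assumption 2.1, for all sufficiently small $\epsilon$, the complexity of AdaGrad is $\Theta(d\Delta L\epsilon^{-2})$.

By (2.3), sign descent needs only $O(\Delta L\epsilon^{-2})$ iterations on each of these classes. For any fixed $\beta_1>0$ and sufficiently small $\epsilon$, the lower bounds in (a) and (b) hold with $L$ replaced by $(1-\beta_1)L$, and the one in (c) is unchanged.

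The upper bound in (b) uses the nonstandard schedule $\eta_t\propto1/\sqrt{t+1}$. Ordinary AdaGrad does worse, even when tuned to the horizon.

**Theorem 3.4.** Let $\beta_1=0$, $\beta_2=1$, $T\ge1$ and $d\ge4T^2$. For any constants $\eta_t\equiv\eta$ and $\alpha_t\equiv\alpha$, there is $F$ satisfying Assumption 2.1, with initial gap at most $\Delta$, such that
$$
\|\nabla F(x_t)\|_1\ge c\sqrt{\Delta L}\quad\text{for all }t\le T.
$$

Up to a constant, this is the largest gradient norm that the initial point can have.

### 3.2 Matrix methods

For $X\in\mathbb R^{d_1\times d_2}$ and $G_t=\nabla F(X_t)$, Shampoo maintains a momentum $M_t$ as in Algorithm 1 and the factors
$$
P_{t+1}=\beta_2P_t+G_tG_t^\top,\qquad P'_{t+1}=\beta_2P'_t+G_t^\top G_t,
$$
both started at zero. For $p\in[0,\frac12]$, it takes the step
$$
X_{t+1}=X_t-\eta_t(P_{t+1}+\alpha_t^2I)^{-p}M_{t+1}(P'_{t+1}+\alpha_t^2I)^{p-1/2},
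$$
with pseudoinverses where needed. The original method has $p=\frac14$, and one-sided Shampoo has $p=\frac12$.

**Corollary 3.5.** Replace the $\ell_\infty$ and $\ell_1$ norms by the operator and nuclear norms, and drop Assumption 2.2. The lower bounds of Theorems 3.1 and 3.4 hold for Shampoo with $d=\min\{d_1,d_2\}$ and any $p\in[0,\frac12]$. For $p=\frac12$ and $\alpha>0$, Theorem 3.2(i) holds with $d_1\alpha$ in place of $d\alpha$.

Spectral descent satisfies (2.3) in these norms. In high dimension, Shampoo with $\beta_2=1$ is therefore exponentially slower in the worst case than its memoryless limit.

### 3.3 Proof sketches

**Lower bound.** We prescribe the gradient $-(\epsilon/d)\mathbf 1$ plus small bursts. Coordinates that never receive a burst move together, and we write $y_t$ for their common value. The linearized decrease of the objective is of order $\epsilon y_t$.

Suppose that the memory is $H$ and enough coordinates are available. A coordinate that is active for only $n$ of the last $H$ steps can move about $\sqrt{H/n}$ times faster than $y_t$. One burst length is not enough, because displacements in different coordinates do not add in the $\ell_\infty$ norm. We therefore run bursts of all dyadic lengths at once. Roughly, every window of $n$ steps then has $\|x_t-x_s\|_\infty\gtrsim\sqrt{H/n}\,(y_t-y_s)$, so that
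$$
\epsilon(y_t-y_s)\le L\|x_t-x_s\|_\infty^2+O\Big(\frac{n\epsilon^2}{LH}\Big).
$$
Curvature can cancel the first term, leaving a decrease of $O(\epsilon^2/(LH))$ per step.

Two difficulties remain. First, the rule can take tiny steps, during which smoothness prevents us from moving the bursts. We move them only when $y_t$ advances, and charge each delay to the iterations that caused it (Lemmas B.3 and B.4). Second, we must fit a smooth function to the prescribed data without losing any factor that depends on the dimension. We exploit the coordinate-wise monotonicity of the trajectory to do so (Lemmas B.1, B.2 and B.5).

**Upper bound.** A single update can be poorly aligned with the gradient, but the alignments telescope against the potential $\sum_i\sqrt{v_{t,i}}$. While all gradients have norm at least $\epsilon$, this potential is at least $\epsilon\sqrt{H_t}$. Step sizes proportional to $H_{t+1}^{-1/2}$ then give a total decrease of order $\epsilon^2S_T/L$.

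## 4 Conclusion

We showed that adaptive methods with long memory do not inherit the worst-case guarantee of their steepest descent limits. RMSProp pays the smaller of the adaptive smoothness and the standard smoothness times its memory. In high dimension, AdaGrad pays exponentially when only standard smoothness is available.

These are worst-case statements about deterministic rules, with large constants that we did not optimize, and they do not predict training performance. We have not determined the sharp dependence on $\beta_1$, the complexity for all parameters when $d<(\Lambda/L)^2$, or a matching upper bound for two-sided Shampoo.

## References

- D. Azagra and C. Mudarra. $C^{1,\omega}$ extension formulas for 1-jets on Hilbert spaces. *Advances in Mathematics*, 2021. arXiv:1912.13317.
- L. Balles, F. Pedregosa and N. Le Roux. The geometry of sign gradient descent. arXiv preprint, 2020.
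- J. Bernstein and L. Newhouse. Old optimizer, new norm: An anthology. arXiv preprint, 2024.
- C. Cartis, N. Gould and P. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM Journal on Optimization*, 2010.
- S. Chewi, S. Bubeck and A. Salim. On the complexity of finding stationary points of smooth functions in one dimension. *ALT*, 2023.
- J. Duchi, E. Hazan and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.
- R. Eschenhagen, A. Cai, T.-H. Lee and H.-J. M. Shi. Clarifying Shampoo: Adapting spectral descent to stochasticity and the parameter trajectory. arXiv:2602.09314, 2026.
- V. Gupta, T. Koren and Y. Singer. Shampoo: Preconditioned stochastic tensor optimization. *ICML*, 2018.
- R. Jiang, D. Maladkar and A. Mokhtari. Provable complexity improvement of AdaGrad over SGD: Upper and lower bounds in stochastic non-convex optimization. *COLT*, 2025. arXiv:2406.04592.
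- D. Kingma and J. Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.
- H. Li, Y. Dong and Z. Lin. Convergence rate analysis of the AdamW-style Shampoo: Unifying one-sided and two-sided preconditioning. arXiv:2601.07326, 2026.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- H. Tao, D. Yu and L. Zhang. When and why SignSGD outperforms SGD: A theoretical study based on $\ell_1$-norm lower bounds. arXiv:2605.06615, 2026.
- T. Tieleman and G. Hinton. Lecture 6.5: RMSProp. Coursera, 2012.
- S. Vaswani, Y. Sun and R. Babanezhad. Convergence of steepest descent and Adam under non-uniform smoothness. arXiv:2605.30648, 2026.
- H. Whitney. A function not constant on a connected set of critical points. *Duke Mathematical Journal*, 1935.
- S. Xie, M. A. Mohamadi and Z. Li. Adam exploits $\ell_\infty$-geometry of loss landscape via coordinate-wise adaptivity. *ICLR*, 2025a. arXiv:2410.08198.
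- S. Xie, T. Wang, B. Wu and Z. Li. A tale of two geometries: Adaptive optimizers and non-Euclidean descent. arXiv:2511.20584, 2025b.
- J. Zhang and T. Lin. The row normalization puzzle in Muon. arXiv:2609.39114, 2026.

## Appendix A. Further Related Works

**Lower bound constructions.** Resisting oracles go back to Nemirovski and Yudin (1983). Cartis et al. (2010) and Chewi et al. (2023) fit one-dimensional functions to prescribed gradients. Zhang and Lin (2026) combine this approach with the distortion caused by normalization, which is our starting point.

**Smooth interpolation.** Whitney (1935) observed that a function can increase along a sufficiently rough curve of critical points. Our correction to the function values uses the same phenomenon. Lemma B.1 is a version of Ilmanen's insertion lemma, and its proof is the paraconvex envelope argument of Azagra and Mudarra (2021). Their extension theorems need a uniformly smooth norm. Replacing $\ell_\infty$ by such a norm would lose a factor of $\log d$ and hence the sharp rate in Corollary 3.3(b). Lemma B.2 avoids this loss.

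**Benefits of adaptivity.** Xie et al. (2025b) show that adaptive smoothness permits acceleration on convex problems. Li et al. (2026) prove nonconvex guarantees for Shampoo under Euclidean smoothness. Eschenhagen et al. (2026) find that Shampoo outperforms Muon in language modeling. Our results indicate that standard smoothness alone cannot account for such gains.

## Appendix B. Missing Proofs

### B.1 Two interpolation lemmas

Call a continuous function $U$ on $\mathbb R^N$ *$K$-semiconcave* if
$$
U(\xi+z)+U(\xi-z)-2U(\xi)\le K\|z\|_\infty^2\quad\text{for all }\xi,z.
$$
A minimum of finitely many $K$-semiconcave functions is $K$-semiconcave.

**Lemma B.1.** If $V\le U$ and both $U$ and $-V$ are $K$-semiconcave, there is a differentiable $\Phi$ with $V\le\Phi\le U$ and $\|\nabla\Phi(\xi)-\nabla\Phi(\xi')\|_1\le2K\|\xi-\xi'\|_\infty$ for all $\xi,\xi'$.

*Proof.* Let $\Phi$ be the supremum of all $\varphi\le U$ for which $-\varphi$ is $K$-semiconcave. Then $V\le\Phi\le U$. Each $\varphi+\frac K2\|\cdot\|_2^2$ is convex, so $\Phi$ is continuous. The defining inequality passes to the supremum, so $-\Phi$ is $K$-semiconcave.

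For fixed $z$, let $\varphi(\xi)=\frac12(\Phi(\xi+z)+\Phi(\xi-z)-K\|z\|_\infty^2)$. Then $-\varphi$ is $K$-semiconcave, and $\varphi\le U$ by the semiconcavity of $U$. Hence $\varphi\le\Phi$, which says that $\Phi$ is $K$-semiconcave too.

Every mollification of $\Phi$ thus has Hessians $W$ with $|z^\top Wz|\le K\|z\|_\infty^2$. By polarization, $|z^\top Wz'|\le2K\|z\|_\infty\|z'\|_\infty$, so the mollified gradients are $2K$-Lipschitz from $\ell_\infty$ to $\ell_1$. The Arzelà–Ascoli theorem passes this property to $\Phi$. ∎

**Lemma B.2.** Let $\xi_0\le\dots\le\xi_T$ coordinate-wise in $\mathbb R^N$. Let $\sigma_0\le\dots\le\sigma_T$ satisfy $\sigma_t-\sigma_s\le\|\xi_t-\xi_s\|_\infty^2$ for $s<t$. Then there are $1000$-semiconcave functions $B_t\ge0$ with $B_t(\xi)=O(\|\xi-\xi_t\|_\infty^3)$ near $\xi_t$ and
$$
B_s(\xi)+B_t(\xi)\ge(\sigma_t-\sigma_s)/65\quad\text{for all }\xi\text{ and all }s<t.
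$$

*Proof.* A *scale* is a number $\rho\in2^{\mathbb Z}$ such that $2\rho^2\le\sigma_t-\sigma_s<8\rho^2$ for some $s<t$. There are finitely many scales. A *cell* of scale $\rho$ is an interval $E=[b\rho^2,(b+1)\rho^2]\subseteq[\sigma_0,\sigma_T]$ with $b\in\mathbb Z$, and we write $\rho_E=\rho$.

Given $E$, consider the last index with $\sigma\le\min E$ and the first with $\sigma\ge\max E$. Between them, some coordinate $i(E)$ increases by at least $\rho_E$. By monotonicity,
$$
E\subseteq[\sigma_s,\sigma_t]\quad\Longrightarrow\quad(\xi_t-\xi_s)_{i(E)}\ge\rho_E.\tag{B.1}
$$
Let $\mathcal E_t$ be the set of cells with $E\subseteq[\sigma_t-8\rho_E^2,\sigma_t+8\rho_E^2]$. It has at most 16 cells of each scale. With $\psi(r)=r^6/(1+r^6)$, define
$$
B_t(\xi)=\Big(\sum_{E\in\mathcal E_t}\rho_E^4\,\psi\big((\xi-\xi_t)_{i(E)}/\rho_E\big)\Big)^{1/2}.
$$
This function vanishes to third order at $\xi_t$.

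If $\sigma_t>\sigma_s$, take the scale with $2\rho^2\le\sigma_t-\sigma_s<8\rho^2$. The interval $[\sigma_s,\sigma_t]$ contains a cell $E$ of this scale, and $E\in\mathcal E_s\cap\mathcal E_t$. By (B.1), any $\xi$ differs from $\xi_s$ or from $\xi_t$ by at least $\rho/2$ in coordinate $i(E)$. Since $\psi(1/2)=1/65$,
$$
B_s(\xi)+B_t(\xi)\ge\rho^2/\sqrt{65}\ge(\sigma_t-\sigma_s)/65.
$$

For semiconcavity, let $B=\sqrt{B_t^2+\zeta}$ with $\zeta>0$. Concavity of $u\mapsto u/(1+u)$ gives $\psi''(r)\le30r^4/(1+r^6)^2\le30\psi(r)^{2/3}$. The value of $\psi$ in the term indexed by $E$ is at most $\min\{1,B^2/\rho_E^4\}$. Therefore
$$
z^\top\nabla^2B\,z\le\frac{z^\top\nabla^2(B^2)z}{2B}\le15\|z\|_\infty^2\sum_{E\in\mathcal E_t}\min\Big\{\frac{\rho_E^2}B,\Big(\frac B{\rho_E^2}\Big)^{1/3}\Big\}.
$$
Split the sum at $\rho_E^2=B$ into two geometric series. The right side is then at most
$$
15\cdot16\Big(\frac43+\frac1{1-4^{-1/3}}\Big)\|z\|_\infty^2\le1000\|z\|_\infty^2.
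$$
Thus $B$ is $1000$-semiconcave, and letting $\zeta\to0$ finishes the proof. ∎

### B.2 Proof of Theorems 3.1 and 3.4

By translation, assume $x_0=0$. The construction has three parameters: a number $\epsilon>0$, a power of two $k\ge1$ with $2k\le d$, and an integer $R\ge\max\{(1-\beta_1)^{-1},k^2/d\}$. Set
$$
\ell=2^{-17}L,\qquad a=\epsilon/d,\qquad\theta=15\epsilon/(\ell k).
$$
Partition the coordinates $1,\dots,2k-1$ into *pools* $\mathcal P_j$ of size $k_j=k2^{-j}$, for levels $j=0,\dots,\log_2k$. Call the other coordinates *plain*.

**The transcript.** At each time $t$ we maintain a *phase* $\tau_t$, with $\tau_0=0$, and a probability vector $w_t^j=(w_{t,i})_{i\in\mathcal P_j}$ on each pool. The phase will increase by at most $1/R$ per step. Let $n_t=\lfloor\tau_t\rfloor$. Let $r_n$ be the first time with $n_t=n$, and set $r_n=0$ for $n<0$.

The *load* of a pool coordinate is $\nu_{t,i}=\sum_{q<t}\beta_2^{t-1-q}w_{q,i}$. The loads in each pool sum to $H_t$. For each level $j$, cut time into consecutive *blocks* of length $R2^j$. At the first time $r$ of a block, choose a coordinate $i\in\mathcal P_j$ of least load, called the block's *nominee*. It satisfies
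$$
\nu_{r,i}\le H_r/k_j.\tag{B.2}
$$
Let $i(j,n)$ be the nominee of the level-$j$ block containing $r_n$. With $e_i$ the standard basis vectors, set
$$
w_t^j=(n_t+1-\tau_t)\,e_{i(j,n_t-1)}+(\tau_t-n_t)\,e_{i(j,n_t)}.
$$
Let $u_{t,i}=\sqrt{k_j}\,w_{t,i}$ for $i\in\mathcal P_j$, and let $u_{t,i}=0$ for plain $i$. The prescribed gradient and value are
$$
g_t=-a(\mathbf 1+u_t),\qquad f_t=\ell\sigma_t+\sum_{q<t}\langle g_q,x_{q+1}-x_q\rangle,
$$
where
$$
\sigma_0=0,\qquad\sigma_t=\min_{s<t}\{\sigma_s+\|x_t-x_s\|_\infty^2\}.
$$
Give $\{(x_s,f_s,g_s)\}_{s\le t}$ to the rule, and compute $x_{t+1}$ by Algorithm 1. All plain coordinates of $x_t$ have a common value $y_t$. Finally, set
$$
\delta_t=y_{t+1}-y_t\ge0,\qquad\tau_{t+1}=\tau_t+R^{-1}\min\{1,\delta_t/\theta\}.
$$
Each quantity uses only earlier data, so the transcript is well defined. Note that $\|g_t\|_1\ge\epsilon$ for all $t\le T$.

**Basic estimates.** Each $w_t^j$ is a $\sqrt2$-Lipschitz function of $\tau_t$ in the Euclidean norm, and $\sum_jk_j<2k$. Hence, for $s\le t$,
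$$
\|u_t\|_2\le\sqrt{2k},\qquad\|u_t-u_s\|_2\le\frac{2\sqrt k\,(y_t-y_s)}{R\theta}.\tag{B.3}
$$
Let $\bar u_q$ be the average of $u_0,\dots,u_q$ in which $u_{q'}$ has weight proportional to $\beta_1^{q-q'}$. Let $\widetilde H_q=H_{q+1}+\alpha_q^2/a^2$. Comparing coordinate $i$ with a plain coordinate gives
$$
x_{q+1,i}-x_{q,i}=\delta_q\,\frac{1+\bar u_{q,i}}{\sqrt{\chi_{q,i}}},\qquad\chi_{q,i}=\frac{v_{q+1,i}+\alpha_q^2}{a^2\widetilde H_q}\ge1.\tag{B.4}
$$
In particular, the iterates are coordinate-wise nondecreasing. It follows that $\sigma_{t+1}\ge\sigma_t$, because $\sigma_s+\|x_{t+1}-x_s\|_\infty^2\ge\sigma_s+\|x_t-x_s\|_\infty^2\ge\sigma_t$ for all $s\le t$.

By (B.3), (B.4) and Cauchy–Schwarz, $|\langle g_q,x_{q+1}-x_q\rangle|\le a\delta_q(\sqrt d+\sqrt{2k})^2\le4\epsilon\delta_q$. Therefore
$$
f_t\ge\ell\sigma_t-4\epsilon y_t.\tag{B.5}
$$

The next lemma finds a fast coordinate in every time window.

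**Lemma B.3.** For $0\le s<t\le T$, let $I=I(s,t)=\{r_{n_s-2},\dots,t-1\}$. Then
$$
\|x_t-x_s\|_\infty\ge\sum_{q=s}^{t-1}\frac{\delta_q}{\sqrt{128\mu_q}},\qquad\text{where }\ \mu_q=\frac1k+\frac{|I|}{Rk}+\min\Big\{1,\frac{|I|}{\widetilde H_q}\Big\}.
$$

*Proof.* If $|I|>Rk$, then $\mu_q\ge1$ and a plain coordinate gives the claim. Otherwise, let $j$ be the least level with $R2^j\ge|I|$, so that $2^j\le1+2|I|/R$. The interval $I$ meets at most two level-$j$ blocks.

Each of these blocks starts no earlier than $t-3|I|$. For $j\ge1$, this follows from $R2^j<2|I|$. For $j=0$, note that $n_s\ge1$ would give $\tau_{r_{n_s-1}}<n_s-1+1/R$, hence $s-r_{n_s-1}\ge R$ and $|I|>R$. So $n_s=0$ and $|I|=t$ in this case.

Fix $q\in[s,t)$. Let $\mathcal N_q$ be the set of nominees of those blocks meeting $I$ that have started by time $q$. If $\max\{0,q-R+1\}\le q'\le q$, then $n_{q'}\ge n_s-1$. Both $r_{n_{q'}-1}$ and $r_{n_{q'}}$ therefore lie in $I\cap[0,q]$, so $w_{q'}^j$ is supported on $\mathcal N_q$. These times $q'$ carry at least $1-\beta_1^R\ge\frac12$ of the weight in $\bar u_q$. Thus
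$$
\sum_{i\in\mathcal N_q}\bar u_{q,i}\ge\tfrac12\sqrt{k_j}.
$$

For $i\in\mathcal N_q$, (B.2) and the bound on the block's starting time give
$$
\nu_{q+1,i}\le\min\{H_{q+1},\ H_{q+1}/k_j+3|I|\}.
$$
Since $(1+\sqrt{k_j}\,w)^2\le2+2k_jw$ for $w\in[0,1]$, we also have $v_{q+1,i}\le2a^2(H_{q+1}+k_j\nu_{q+1,i})$. Consequently,
$$
\chi_{q,i}\le4+6k_j\min\{1,|I|/\widetilde H_q\}\le8k_j\mu_q,
$$
where the last step uses $1/k_j\le1/k+2|I|/(Rk)$.

By (B.4), the coordinates in $\mathcal N_q$ increase by at least $\delta_q/\sqrt{32\mu_q}$ in total at step $q$. All the sets $\mathcal N_q$ lie in one set of at most two coordinates, and no coordinate ever decreases. Summing over $q$ and dividing by two proves the claim. ∎

**Lemma B.4.** For all $t\le T$, we have $f_t\ge-5200\,(\epsilon^2/\ell)\,(T/k+RS_T)$.

*Proof.* Unrolling the definition of $\sigma_t$ gives a partition of $[0,t)$ into intervals $[s,s')$ with $\sigma_t=\sum\|x_{s'}-x_s\|_\infty^2$. Call an interval *long* if $y_{s'}-y_s\ge\theta$. The other intervals contribute at most $4\epsilon\theta T=60T\epsilon^2/(\ell k)$ to $4\epsilon y_t$.

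For a long interval, let $I=I(s,s')$ and define
$$
\mu(I)=\frac1k+\sum_{q\in I}\Big(\frac1{Rk}+\frac1{H_{q+1}}\Big).
$$
For $q,q'\in I$ we have $H_{q'+1}\le H_{q+1}+|I|$. Hence $\sum_{q'\in I}1/H_{q'+1}\ge\frac12\min\{1,|I|/H_{q+1}\}$, and so $\mu_q\le2\mu(I)$. Lemma B.3 now gives
$$
4\epsilon(y_{s'}-y_s)\le64\epsilon\sqrt{\mu(I)}\,\|x_{s'}-x_s\|_\infty\le\ell\|x_{s'}-x_s\|_\infty^2+1024\,\mu(I)\,\epsilon^2/\ell.\tag{B.6}
$$

We claim that each time $q$ lies in $I(s,s')$ for at most $4R$ long intervals. At most one of them has $s\le q<s'$. The rest have $s>q$ and $n_s\le n_q+2$, so $\tau_s\in[n_q,n_q+3)$. The phase increases by at least $1/R$ across each long interval, so there are at most $3R$ of these.

It follows that $\sum\mu(I)\le T/k+4R(T/(Rk)+S_T)=5T/k+4RS_T$. Summing (B.6), adding the other intervals and applying (B.5) finishes the proof. ∎

**Lemma B.5.** There is a function $F$ satisfying Assumption 2.1, and Assumption 2.2 with $\sum_i\Lambda_i=2kL$, such that
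$$
F(x_t)=f_t,\quad\nabla F(x_t)=g_t\quad(0\le t\le T),\qquad F\ge f_*:=\min_{t\le T}f_t-\epsilon^2/\ell.
$$

*Proof.* Define $\Pi:\mathbb R^d\to\mathbb R^{2k}$ by letting $(\Pi x)_0$ be the average of the plain coordinates and $(\Pi x)_i=x_i$ for $1\le i<2k$. Let $\xi_t=\Pi x_t$. These points are nondecreasing and $\|\xi_t-\xi_s\|_\infty=\|x_t-x_s\|_\infty$, so Lemma B.2 applies to them and to $\sigma_t$.

Write $g_t=\Pi^\top\gamma_t$, where $\gamma_{t,0}=-a(d-2k+1)$ and $\gamma_{t,i}=g_{t,i}$ for $i\ge1$. Define
$$
A_t(\xi)=f_t+\langle\gamma_t,\xi-\xi_t\rangle,\qquad Q_t(\xi)=(\xi-\xi_t)_0^2+\frac1k\sum_{i\ge1}(\xi-\xi_t)_i^2.
$$
For $s<t$, the definition of $f_t$ gives
$$
A_t(\xi)-A_s(\xi)=\ell(\sigma_t-\sigma_s)+\sum_{q=s}^{t-1}\langle\gamma_q-\gamma_s,\xi_{q+1}-\xi_q\rangle+\langle\gamma_t-\gamma_s,\xi-\xi_t\rangle.
$$

Let $Y=y_t-y_s$, so that $Y^2\le2(Q_s+Q_t)$. By (B.3), each difference of $\gamma$'s above vanishes in coordinate $0$ and has Euclidean norm at most $2a\sqrt k\,Y/(R\theta)$. On the remaining coordinates, $\xi_{q+1}-\xi_q$ has norm at most $3\sqrt k\,\delta_q$ by (B.4), and $\xi-\xi_t$ has norm at most $\sqrt{kQ_t}$. The inner products therefore total, in absolute value, at most
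$$
\frac{2ak}{R\theta}\,Y\big(3Y+\sqrt{Q_t}\big)\le\frac{15ak}{R\theta}(Q_s+Q_t)=\frac{\ell k^2}{dR}(Q_s+Q_t)\le\ell(Q_s+Q_t).
$$
Set $C_t=\ell(Q_t+65B_t)$. By Lemma B.2, we obtain $|A_t-A_s|\le C_s+C_t$ everywhere.

Cauchy–Schwarz and $ak\le\epsilon/2$ also give
$$
|\langle\gamma_t,\xi-\xi_t\rangle|\le\sqrt{(\epsilon^2+8a^2k^2)Q_t}\le\epsilon\sqrt{3Q_t},
$$
so $A_t+C_t\ge f_t-3\epsilon^2/(4\ell)\ge f_*$. Hence
$$
V:=\max\{f_*,\ \max_t(A_t-C_t)\}\ \le\ U:=\min_t(A_t+C_t).
$$

Each $Q_t$ is $6$-semiconcave, so $U$ and $-V$ are $K$-semiconcave with $K=65006\,\ell\le L/2$. Let $\Phi$ be given by Lemma B.1. Since $|\Phi-A_t|\le C_t=O(\|\xi-\xi_t\|_\infty^2)$ near $\xi_t$, we have $\Phi(\xi_t)=f_t$ and $\nabla\Phi(\xi_t)=\gamma_t$.

Take $F=\Phi\circ\Pi$. Assumption 2.1 holds because $\|\Pi z\|_\infty\le\|z\|_\infty$. The Taylor remainder of $F$ is at most $\frac L2\|\Pi z\|_2^2$ in absolute value. By Jensen's inequality, Assumption 2.2 then holds with $\Lambda_i=L$ on pool coordinates and $\Lambda_i=L/(d-2k+1)$ on plain ones. ∎

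By induction on $t$, running Algorithm 1 on this $F$ reproduces the transcript. In particular, $F(x_0)=0$ and $\|\nabla F(x_t)\|_1\ge\epsilon$ for all $t\le T$. It remains to choose the parameters so that $f_*\ge-\Delta$.

*Proof of Theorem 3.1.* Let $k$ be the largest power of two with $2k\le\kappa$, so that $k>\kappa/4$ and $2kL\le\Lambda$. Let $R=\lceil\max\{(1-\beta_1)^{-1},k^2/d\}\rceil$ and
$$
\epsilon^2=\frac{\ell\Delta}{5201\,(T/k+RS_T)}.
$$
Since $RS_T\ge1$, Lemma B.4 gives $f_*\ge-\Delta$. The stated bound follows from $R\le2((1-\beta_1)^{-1}+\kappa^2/d)$. ∎

*Proof of Theorem 3.4.* Let $k$ be the power of two with $T\le k<2T$, and let $R=1$. These choices are admissible since $d\ge4T^2$. With $h=\alpha^2/a^2$, we have
$$
\widetilde H_q=q+1+h,\qquad\delta_q=\eta/\sqrt{q+1+h},\qquad y_t\le2\eta t/\sqrt{t+h}\quad(t\ge1).
$$
If $\eta/\sqrt{T+h}<\theta$, then $y_T\le2T\theta\le30\epsilon/\ell$, and (B.5) gives $f_t\ge-120\epsilon^2/\ell$.

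Otherwise, every $\delta_q\ge\theta$, so $\tau_t=t$ and $|I(s,t)|\le3(t-s)$. In Lemma B.3, this gives $\widetilde H_q\mu_q\le7(t-s)(1+h/k)$. With $\bar\eta=\eta/\sqrt{1+h/k}$, we obtain
$$
\|x_t-x_s\|_\infty^2\ge\bar\eta^2(t-s)/896\quad\text{for all }s<t.
$$
Thus $\sigma_t\ge\bar\eta^2t/896$. Also $y_t\le2\bar\eta\sqrt t$, because $t\le k$. By (B.5),
$$
f_t\ge\ell\bar\eta^2t/896-8\epsilon\bar\eta\sqrt t\ge-14336\,\epsilon^2/\ell.
$$
In both cases, the choice $\epsilon^2=\ell\Delta/14337$ ensures $f_*\ge-\Delta$. ∎

### B.3 Proof of Theorem 3.2

Let $D_t=g_t/\sqrt{v_{t+1}+\alpha^2}$, so that $\|D_t\|_\infty\le1$. Let $\omega=\min_{t<T}\|g_t\|_1-d\alpha$, which we may assume is positive.

**Lemma B.6.** If $\eta_0\ge\dots\ge\eta_{T-1}\ge0$, then
$$
\sum_{t<T}\eta_t\langle g_t,D_t\rangle\ge\frac\omega2\sum_{t<T}\frac{\eta_t}{\sqrt{H_{t+1}}}.
$$

*Proof.* Let $Z_t=\sum_i(\sqrt{v_{t,i}+\alpha^2}-\alpha)$, so that $Z_0=0$. The map $r\mapsto\sqrt{r^2+\alpha^2}-\alpha$ is convex and vanishes at zero. Hence
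$$
\langle g_t,D_t\rangle\ge\sum_i\Big(\sqrt{v_{t+1,i}+\alpha^2}-\sqrt{\beta_2v_{t,i}+\alpha^2}\Big)\ge Z_{t+1}-\sqrt{\beta_2}\,Z_t.\tag{B.7}
$$
For $1\le t\le T$, Minkowski's inequality and $H_t\ge1$ give
$$
Z_t\ge\Big(\sum_{s<t}\beta_2^{t-1-s}\|g_s\|_1^2\Big)^{1/2}-d\alpha\ge\omega\sqrt{H_t}.\tag{B.8}
$$
The sum $\sum_t\eta_t(Z_{t+1}-\sqrt{\beta_2}Z_t)$ is a nonnegative combination of $Z_1,\dots,Z_T$. It is therefore at least $\omega\sum_t\eta_t(\sqrt{H_{t+1}}-\sqrt{\beta_2H_t})$. Since $H_{t+1}-\beta_2H_t=1$, each difference is at least $1/(2\sqrt{H_{t+1}})$. ∎

For (i), write $\eta_t=\eta/\sqrt{H_{t+1}}$ with $\eta=\sqrt{2\Delta/(LS_T)}$. Summing (2.2) and applying Lemma B.6 gives
$$
\tfrac12\omega\eta S_T\le\Delta+\tfrac12L\eta^2S_T=2\Delta,
$$
which is the claim.

For (ii), let $W_{t,i}=v_{t,i}+\alpha^2$. Then
$$
D_{t,i}^2\le1-\beta_2W_{t,i}/W_{t+1,i}\le1-\beta_2+\beta_2\log(W_{t+1,i}/W_{t,i}).
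$$
The constant step size satisfies $\eta\le\sqrt{\Delta/L}$, so $\|g_t\|_1\le\sqrt{2\Delta L}+L\eta T\le3T\sqrt{\Delta L}$. It follows that $\sum_tD_{t,i}^2\le(1-\beta_2)T+2\Gamma$. Assumption 2.2, Lemma B.6 and $(1-\beta_2)H_T\le1$ now give
$$
\frac{\omega\eta T}{2\sqrt{H_T}}\le\Delta+\frac{\eta^2\Lambda}2\big((1-\beta_2)T+2\Gamma\big)\le\Delta\Big(\frac32+\frac{\Gamma H_T}T\Big).
$$
Substituting the value of $\eta$ proves (ii). ∎

### B.4 Proof of Corollaries 3.3 and 3.5

*Proof of Corollary 3.3.* For (a), Theorem 3.1 and (2.1) show that any successful horizon $T$ satisfies
$$
T(1/\kappa+1-\beta_2)+\log(eT)=\Omega(\Delta L\epsilon^{-2}).
$$
The logarithm is negligible as $\epsilon\to0$, which gives the lower bound. For the upper bound, Theorem 3.2(i) with $\alpha=0$ shows that $\lceil8\Delta L/((1-\beta_2)\epsilon^2)\rceil$ iterations suffice. Alternatively, apply part (ii) with $\alpha=\epsilon/(2d)$ and $T=\lceil64\Delta\Lambda/\epsilon^2\rceil$. For small $\epsilon$ we have $2\Gamma H_T\le T$, so this horizon suffices as well.

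For (b), apply Theorem 3.1 with $\kappa=T\ge2$ and $d=T^2$, and Theorem 3.2(i) with $\alpha=0$. Both bounds on the squared gradient norm are of order $\Delta L/\log(eT)$.

For (c), the lower bound is Theorem 3.1 with $\kappa=d$, since $(1+d)S_T$ is negligible against $T/d$ for large $T$. For the upper bound, choose $\alpha_t^2=\max_iv_{t+1,i}$, and let $D_t$ be the resulting update direction. Then $\langle g_t,D_t\rangle\ge\|g_t\|_2^2/(\sqrt2\alpha_t)$ and $\|D_t\|_\infty\le\|g_t\|_2/\alpha_t$. By (2.2), the step size $\eta_t=\langle g_t,D_t\rangle/(L\|D_t\|_\infty^2)$ decreases $F$ by at least $\|g_t\|_2^2/(4L)\ge\|g_t\|_1^2/(4dL)$. ∎

*Proof of Corollary 3.5.* Consider objectives $X\mapsto F(X_{11},\dots,X_{dd})$. Their gradients are diagonal, with nuclear norm $\|\nabla F\|_1$. Since $\max_i|X_{ii}|\le\|X\|_{\rm op}$, Assumption 2.1 for $F$ implies operator-norm smoothness with the same constant.

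On these objectives both Shampoo factors are diagonal, and their first $d$ diagonal entries equal $v_t$. Shampoo therefore runs Algorithm 1 on the diagonal of $X$ and leaves the other entries fixed. Every rule for Shampoo induces a rule for Algorithm 1, so both lower bounds transfer.

For the upper bound, let
$$
W_t=P_t+\alpha^2I,\qquad D_t=W_{t+1}^{-1/2}G_t,\qquad Z_t=\operatorname{tr}W_t^{1/2}-d_1\alpha.
$$
Then $\|D_t\|_{\rm op}\le1$. Put $W'=\beta_2P_t+\alpha^2I\preceq W_{t+1}$. Operator monotonicity of the square root gives
$$
\langle G_t,D_t\rangle=\operatorname{tr}\big((W_{t+1}-W')W_{t+1}^{-1/2}\big)\ge\operatorname{tr}W_{t+1}^{1/2}-\operatorname{tr}(W')^{1/2}.
$$
The convexity argument for (B.7), applied to the eigenvalues of $P_t$, bounds the right side below by $Z_{t+1}-\sqrt{\beta_2}Z_t$.

Cauchy–Schwarz gives $\|G_s\|_{\rm nuc}^2\le\operatorname{tr}(W_t^{1/2})\operatorname{tr}(G_s^\top W_t^{-1/2}G_s)$. Summing with weights $\beta_2^{t-1-s}$ yields
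$$
\sum_{s<t}\beta_2^{t-1-s}\|G_s\|_{\rm nuc}^2\le(\operatorname{tr}W_t^{1/2})^2,
$$
which is the analogue of (B.8). The proofs of Lemma B.6 and Theorem 3.2(i) now apply with $d_1$ in place of $d$. ∎
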